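# On the optimal recovery of analytic regression functions from product moments when the distribution of the predictor is unknown

Claude

*Autonomous unpublished manuscript*

**Keywords:** Product moments; Optimal recovery; Principal representations; Moment-indeterminate distributions

## Abstract

Lower bounds and matching approximations are derived for recovering a bounded analytic regression function $r$ from the exact moments $E(Y^kX^j)$, $j\le\alpha$, when the distribution of $X$ is unknown. If $X$ has infinite support in $[0,1]$ and $r$ is analytic near $[0,1]$, the moments are worth as much as the values of $r$ at about $\alpha/2$ quadrature nodes, up to a factor independent of $\alpha$ and of the distribution. If $X$ has an almost everywhere positive density, the exact geometric rate is given by a Green potential. It does not improve when the density is known up to a factor arbitrarily close to one in a fixed $C^\nu$-norm. The same rate holds for the derivatives of $r$ and, if the second conditional moment is also analytic, for the conditional variance. On the half line, for $r$ analytic near $[0,\infty]$, the optimal uniform rate is the same for all positive densities with finite moments, whether moment-determinate or not.

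## 1. Introduction

Let $Y$ be a response and $X$ a predictor with distribution $F$. Suppose that all the information about $(X,Y)$ is contained in the product moments
$$m(k,j)=E(Y^kX^j),\qquad k=0,1,2,\quad j=0,1,\dots,\alpha .$$
Mnatsakanov and Garai [1] used these numbers to approximate $r(x)=E(Y|X=x)$, its derivatives, and $\sigma^2(x)=\operatorname{Var}(Y|X=x)$. Our aim is to find the smallest error that any approximant can have when $r$ is analytic, as it is in all four regression examples of [1].

Let us recall the available constructions. When $F$ has a known density $f$ on $[0,1]$, the approximant of [1] is
$$r_\alpha(x)=\frac{1}{f(x)}\,E\big[Y\,\beta(X,[\alpha x]+1,\alpha-[\alpha x]+1)\big],\tag{1}$$
where $\beta$ is the beta density. Its error is $O(1/\alpha)$ if $rf\in C^2[0,1]$ and $\inf f>0$. An earlier formula is due to Hagwood [2]. For unknown $F$, the density in (1) is replaced in [1] by its own moment approximant. There $F$ is assumed to be moment-determinate (M-determinate), and the error is examined numerically.

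A second construction is the least squares polynomial
$$r^{LS}_\alpha(x)=(1,x,\dots,x^n)\,\big[\big(m(0,i+j)\big)_{i,j=0}^{n}\big]^{-1}\,\big(m(1,0),\dots,m(1,n)\big)^T,\qquad n=[\alpha/2].\tag{2}$$
Alghamdi and Calmon [3] prove its mean square convergence under Carleman's condition, with rates for Gaussian channels. A third is the conditional quadrature method of Yuan and Fox [4], which assigns conditional moments to the Gauss nodes of $F$. For a known reference measure and $Y=r(X)$, semi-algebraic approximations are studied in [5,6].

When $F$ is known, the problem is linear. Geometric convergence for locally analytic functions is then familiar from the theory of the Gibbs phenomenon [7], and optimal recovery from Taylor coefficients or from function values is well understood [8,9]. When $F$ is unknown, the data are bilinear in $(F,r)$. We know of no earlier result that gives the optimal rate for analytic $r$ in this case.

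We show that for analytic $r$ the bilinear problem reduces to two linear ones. The least favourable distributions are, up to an explicit constant, the two principal representations of the moments $m(0,j)$. This holds for every $\alpha$ and every $F$ with infinite support in $[0,1]$, provided $r$ is bounded and analytic in a fixed neighbourhood of $[0,1]$.

Now let $r$ be bounded by one on $G\cup[0,1]$ and analytic in $G$, where $G\ni x$ is a bounded Jordan domain symmetric about the real axis. If $F$ has an almost everywhere positive density on $[0,1]$, we prove that the optimal error at $x\in[0,1]$ is $e^{-\alpha\gamma(x)+o(\alpha)}$, where
$$\gamma(x)=\frac12\int_0^1 g_G(x,t)\,\frac{dt}{\pi\sqrt{t(1-t)}} .\tag{3}$$
Here $g_G$ is the Green function of $G$, set equal to zero outside $G$. The exponent (3) exceeds the one that Bernstein's theorem provides for (2), unless $G$ is an ellipse with foci $0$ and $1$.

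Section 2.1 treats a known distribution as a benchmark, by adapting the conformal mapping argument used for Taylor series in [8]. Section 2.2 contains the main results, for bounded and unbounded support. Section 2.3 compares the rates and shows that not knowing $F$ can reduce the exponent by an arbitrarily large factor. Section 3 deals with the derivatives and the conditional variance.

## 2. Optimal approximations of $r(x)$

Denote by $\mathcal P_n$ the real polynomials of degree at most $n$, by $\|\cdot\|$ the sup-norm on $[0,1]$, and by $\omega$ the arcsine distribution that appears in (3). We write $F(h)=\int h\,dF$. Put
$$J(\zeta)=\tfrac12+\tfrac14(\zeta+\zeta^{-1}),\qquad \rho(J(\zeta))=\max(|\zeta|,|\zeta|^{-1}),\qquad T_j(J(\zeta))=\tfrac12(\zeta^j+\zeta^{-j}).$$
Thus $T_j$ are the Chebyshev polynomials of $[0,1]$, and $\mathcal E_R=\{\rho<R\}$ are the Bernstein ellipses.

Call $G$ *admissible* if it is a bounded Jordan domain symmetric about the real axis. For a symmetric domain $G$, let $\mathcal A(G)$ be the class of Borel functions on $G\cup[0,1]$ that are bounded in modulus by one, holomorphic in $G$, and real on $[0,1]$. We do not require $G\supset[0,1]$.

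A pair $(F,r)$ produces the data $m_0=\{F(t^j)\}_{j\le\alpha}$ and $m_1=\{F(t^jr)\}_{j\le\alpha}$, where $\alpha\ge1$. For a family $\mathcal F$ of distributions, a class $\mathcal R$ and a real linear functional $\ell$, define
$$e_\alpha(\ell;\mathcal F,\mathcal R)=\inf_\Psi\ \sup_{F\in\mathcal F,\ r\in\mathcal R}|\ell(r)-\Psi(m_0,m_1)|,$$
where $\Psi$ is an arbitrary function. For $\ell(r)=r(x)$ and $\mathcal R=\mathcal A(G)$ we write $e_\alpha(x;\mathcal F)$.

Four standard facts will be used.

**(A)** If two pairs $(F,r)$ and $(\tilde F,\tilde r)$ in $\mathcal F\times\mathcal R$ produce the same data, then $e_\alpha\ge\frac12|\ell(r)-\ell(\tilde r)|$.

**(B)** (Smolyak's lemma, see [9].) Let $\mathcal R$ be a convex, centrally symmetric set, and let $\ell,\ell_1,\dots,\ell_N$ be real linear functionals. Suppose $|\ell(r)|\le s$ for all $r\in\mathcal R$ annihilated by $\ell_1,\dots,\ell_N$. Then some linear combination $A$ of the $\ell_i$ satisfies $|\ell(r)-Ar|\le s$ on $\mathcal R$.

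**(C)** (Schwarz's lemma.) Let $G$ be a symmetric domain conformally equivalent to a disc, and let $\Lambda\subset G$ be a finite set of real points. If $h$ is holomorphic in $G$, $|h|\le1$ and $h=0$ on $\Lambda$, then
$$|h(z)|\le\exp\Big(-\sum_{t\in\Lambda}g_G(z,t)\Big).$$
Equality holds for the Blaschke product with zeros $\Lambda$, which can be taken real on the real axis.

**(D)** (Erdős–Turán, see [10, Chs. 3, 4].) Let $\mu$ be a finite measure with an a.e. positive density on a compact interval $I$. Then $\max_I|Q|\le M_N\|Q\|_{L_2(\mu)}$ for $Q\in\mathcal P_N$, where $M_N=e^{o(N)}$. If $I=[0,1]$, the monic orthogonal polynomial of degree $n$ has $L_2(\mu)$-norm and sup-norm $4^{-n+o(n)}$, and its normalized zero counting measure converges weakly to $\omega$.

### 2.1. Known distribution of $X$

**Model 1:** $X\sim F_0=\mathrm{Beta}(a,b)$ with known $a$ and $b$.

For admissible $G$ and $x\in G\cap[0,1]$, put $\Omega=\{|\zeta|<1\}\cup J^{-1}(G)$. This is the unit disc with a collar, one cap or two caps attached, according as $G$ contains two, one or none of the points $0,1$. So $\Omega$ is simply connected. Write $x=J(\zeta_x)$ with $|\zeta_x|=1$, and let
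$$\gamma_0(x)=g_\Omega(\zeta_x,0).$$

**Theorem 1.** *Let $G$ be admissible and $x\in G\cap[0,1]$. Assume either $a=b=\frac12$ or $G\cap\mathbb R\subset(0,1)$. Then $e_\alpha(x;\{F_0\})=e^{-\alpha\gamma_0(x)+o(\alpha)}$.*

**Proof.** In both cases $v=dF_0/d\omega$ extends to a zero-free holomorphic function in $G$. Let $\chi$ map $\Omega$ conformally onto the unit disc, with $\chi(0)=0$ and $\chi'(0)>0$. Then $|\chi(\zeta_x)|=e^{-\gamma_0(x)}$. By (A) and (B), $e_\alpha$ is the supremum of $|r(x)|$ over all $r\in\mathcal A(G)$ with $m_1=0$.

Take such an $r$ and put $\psi=(rv)\circ J$. The mean of $|\psi|$ on the unit circle is at most one. Its Fourier coefficients satisfy $c_j=c_{-j}$ and vanish for $|j|\le\alpha$. Consider
$$\Phi(\zeta)=\frac1{2\pi i}\oint_{|\xi|=1}\frac{\psi(\xi)\,d\xi}{\xi-\zeta}=\sum_{j>\alpha}c_j\zeta^j,\qquad|\zeta|<1 .$$
Pushing small arcs of the contour outward continues $\Phi$ across the part of the circle lying in $J^{-1}(G)$. For $|\zeta|>1$ the continuation is $\psi(\zeta)-\Phi(1/\zeta)$. Hence $\Phi$ is holomorphic in $\Omega$, and it is bounded on each compact subset uniformly in $r$ and $\alpha$. For $|\chi(\zeta_x)|<\vartheta<1$, Schwarz's lemma in $\{|\chi|<\vartheta\}$ gives
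$$|r(x)v(x)|=|\Phi(\zeta_x)+\Phi(\bar\zeta_x)|\le C_\vartheta\big(|\chi(\zeta_x)|/\vartheta\big)^{\alpha+1}.$$
Letting $\vartheta\to1$ proves the upper bound.

For the lower bound, define $h_N(J(\zeta))=\chi(\zeta)^N+\chi(1/\zeta)^N$ on $J^{-1}(G)$. On the rest of the circle use the radial limits of $\chi$, and put $h_N=0$ where they do not exist. Then $h_N/2\in\mathcal A(G)$, and $h_N$ is orthogonal to $\mathcal P_{N-1}$ in $L_2(\omega)$.

Take the least integer $l\ge0$ for which $z^l(1-z)^l/v(z)$ is bounded on $G\cup(0,1)$. A fixed multiple of $h_Nz^l(1-z)^l/v$ lies in $\mathcal A(G)$, and it has $m_1=0$ when $N>\alpha+2l$. For one of any two consecutive values of $N$,
$$|h_N(x)|=2|\operatorname{Re}\chi(\zeta_x)^N|\ge C^{-1}|\chi(\zeta_x)|^N,$$
with $C$ independent of $N$. This proves the lower bound. □

### 2.2. Unknown distribution of $X$

#### 2.2.1. Model 2: $X\in[0,1]$

Fix a distribution $F_0$ on $[0,1]$ with infinite support. Let $\mathcal F_\alpha$ be the family of all distributions on $[0,1]$ that have the same moments as $F_0$ up to order $\alpha$. An observer who sees $m_0$ learns precisely that $F\in\mathcal F_\alpha$.

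We recall the two principal representations of $m_0$ [11, Chs. II, IV].

- If $\alpha=2n$, put $v_-=t$, $v_+=1-t$ and $n_-=n_+=n$.
- If $\alpha=2n-1$, put $v_-=1$, $v_+=t(1-t)$, $n_-=n$ and $n_+=n-1$.

Let $q_\pm$ be the monic orthogonal polynomial of degree $n_\pm$ for $v_\pm\,dF_0$, and let $\Lambda_\pm$ be the zero set of $V_\pm=v_\pm q_\pm^2$. There is a unique $F_\pm\in\mathcal F_\alpha$ with support $\Lambda_\pm$. These are the two Radau quadratures for even $\alpha$, and the Gauss and Lobatto quadratures for odd $\alpha$. They depend only on $m_0$. The sets $\Lambda_\pm$ are disjoint, each has at least $(\alpha+1)/2$ points, and $\Lambda=\Lambda_-\cup\Lambda_+$ has $\alpha+2$ points.

Denote
$$\Pi(u)=\prod_{t\in\Lambda}(u-t),\qquad c=F_0(V_-+V_+)>0,\qquad (D_uh)(t)=\frac{h(t)-h(u)}{t-u}.$$
Given two linear rules $A_\pm h=\sum_{t\in\Lambda_\pm}a_th(t)$, we introduce
$$W(u)=\frac{\Pi(u)}{c}\Big(\sum_{t\in\Lambda_+}\frac{a_t}{u-t}-\sum_{t\in\Lambda_-}\frac{a_t}{u-t}\Big).\tag{4}$$
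The proposed approximant is $E[YW(X)]=F(Wr)$.

**Theorem 2.** *(i) If $A_-1=A_+1$, then $W\in\mathcal P_\alpha$, so that $F(Wr)$ is computable from $m_0$ and $m_1$. Moreover, for each $F\in\mathcal F_\alpha$ there are $p\in[0,1]$ and a signed measure $\tau$ on $[0,1]\setminus\Lambda$, of total variation at most $1/4$, such that*
$$F(Wr)=(1-p)A_-r+pA_+r+\int(A_+-A_-)(D_ur)\,\tau(du)\tag{5}$$
*for every bounded Borel function $r$.*

*(ii) Let $\mathcal R$ be a convex, centrally symmetric class of Borel functions $[0,1]\to[-1,1]$ with $1\in\mathcal R$. Suppose there is $\kappa>0$ such that, for all $r\in\mathcal R$ and $u\in[0,1]$, the function $D_ur$ coincides off $u$ with a member of $\kappa\mathcal R$. For a linear functional $\ell$ put*
$$s=\max_\pm\ \sup\{|\ell(r)|:\ r\in\mathcal R,\ r=0\text{ on }\Lambda_\pm\}.$$
*Then*
$$s\le e_\alpha(\ell;\mathcal F_\alpha,\mathcal R)\le(2+\kappa)\,s .\tag{6}$$

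**Proof.** (i) The polynomials $V_-$ and $V_+$ are nonnegative on $[0,1]$. They have degree $\alpha+1$ and leading coefficients $1$ and $-1$. Hence $V_-+V_+\in\mathcal P_\alpha$, and $F(V_-+V_+)=c$ for all $F\in\mathcal F_\alpha$. Since $F_\pm(V_\pm)=0$, we get $F_+(V_-)=c$.

So $F_+-F_-$ is supported on $\Lambda$, annihilates $\mathcal P_\alpha$, and takes the value $c$ on $t^{\alpha+1}$. It is therefore $c$ times the divided difference on $\Lambda$:
$$(F_+-F_-)(h)=c\sum_{t\in\Lambda}\frac{h(t)}{\Pi'(t)} .\tag{7}$$
By (4) and (7), $W\in\mathcal P_{\alpha+1}$ and $W(t)F_\pm(\{t\})=a_t$ for $t\in\Lambda_\pm$. In other words,
$$F_\pm(Wh)=A_\pm h .\tag{8}$$
The coefficient of $t^{\alpha+1}$ in $W$ is $(F_+-F_-)(W)/c=(A_+1-A_-1)/c=0$.

Given $F\in\mathcal F_\alpha$, put $p=F(V_-)/c\in[0,1]$ and $\tau(du)=\Pi(u)F(du)/c$. (The number $p$ is the next canonical moment of $F$, see [12].) Since $\Pi^2=t(1-t)V_-V_+$, we have $|\Pi|\le\frac14(V_-+V_+)$ on $[0,1]$. Thus $\tau$ has total variation at most $1/4$. The measures $F$ and $(1-p)F_-+pF_+$ agree on $\mathcal P_\alpha$ and on $V_-$, hence on $\mathcal P_{\alpha+1}$.

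Let $Lh\in\mathcal P_{\alpha+1}$ interpolate a bounded Borel function $h$ on $\Lambda$. For $u\notin\Lambda$, Lagrange's formula and (7) give
$$h(u)-Lh(u)=\Pi(u)\sum_{t\in\Lambda}\frac{h(u)-h(t)}{\Pi'(t)(u-t)}=\frac{\Pi(u)}c\,(F_+-F_-)(D_uh).$$
Integration with respect to $F$ yields
$$F(h)=(1-p)F_-(h)+pF_+(h)+\int(F_+-F_-)(D_uh)\,\tau(du).$$
Now take $h=Wr$. Then $D_uh=W\,D_ur+r(u)D_uW$, and $F_+-F_-$ annihilates the polynomial $D_uW$. By (8) we obtain (5).

(ii) If $r=0$ on $\Lambda_\pm$, the pairs $(F_\pm,r)$ and $(F_\pm,-r)$ produce the same data. So (A) gives the lower bound.

For the upper bound assume $s<\infty$. By (B) there are rules on $\Lambda_-$ and $\Lambda_+$ that approximate $\ell$ on $\mathcal R$ with error at most $s$. Since $1\in\mathcal R$, changing one coefficient of each rule by at most $s$ makes $A_\pm1=\ell(1)$. After this change, $|\ell(r)-A_\pm r|\le2s$ on $\mathcal R$. Consequently $|(A_+-A_-)(D_ur)|\le4\kappa s$, and (5) gives $|\ell(r)-F(Wr)|\le2s+\kappa s$. □

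**Corollary 1.** *Let $G\supset[0,1]$ be a symmetric domain of the Riemann sphere that is conformally equivalent to a disc, and let $d=\operatorname{dist}([0,1],\partial G)$. For $x\in[0,1]$ put*
$$B_\alpha(x)=\max_\pm\ \exp\Big(-\sum_{t\in\Lambda_\pm}g_G(x,t)\Big).$$
*Then $B_\alpha(x)\le e_\alpha(x;\mathcal F_\alpha)\le(2+2/d)B_\alpha(x)$ for all $\alpha\ge1$.*

**Proof.** For $r\in\mathcal A(G)$ and $z\in G$ we have $|D_ur(z)|\le2/d$. This is obvious if $|z-u|\ge d$, and otherwise it follows from Schwarz's lemma in the disc of radius $d$ about $u$. So Theorem 2(ii) applies with $\kappa=2/d$, and $s=B_\alpha(x)$ by (C). □

**Remark 1.** Discrete distributions are not essential for the lower bound. If $r=0$ on $\Lambda_\pm$, then the pairs
$$\big((1-\lambda)F_0+\lambda F_\pm,\ r\big)\qquad\text{and}\qquad\big(F_0,\ (1-\lambda)r\big),\qquad 0<\lambda<1,\tag{9}$$
produce the same data. Note also that (6) covers other classes. One example is the class of real entire functions of exponential type at most $\kappa$ that are bounded by one on $\mathbb R$.

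We turn to the exact rate, where $r$ is assumed analytic only in a domain around $x$. Fix an integer $\nu\ge0$ and a number $\eta\in(0,1)$, and let
$$\mathcal S_\alpha=\{F\in\mathcal F_\alpha:\ dF=w\,dF_0,\ \|w-1\|_{C^\nu[0,1]}\le\eta\}.$$
In this family the density is known up to a smooth factor close to one.

**Theorem 3.** *Let $G$ be admissible, let $x\in G\cap[0,1]$, and let $F_0$ have an a.e. positive density on $[0,1]$. With $\gamma(x)$ defined by (3),*

*(i) $\limsup_{\alpha\to\infty}e_\alpha(x;\mathcal F_\alpha)^{1/\alpha}\le e^{-\gamma(x)}$;*

*(ii) $\liminf_{\alpha\to\infty}e_\alpha(x;\mathcal S_\alpha)^{1/\alpha}\ge e^{-\gamma(x)}$.*

*Since $\mathcal S_\alpha\subset\mathcal F_\alpha$, both errors equal $e^{-\alpha\gamma(x)+o(\alpha)}$.*

**Proof.** Fix $\varepsilon>0$ and write $\gamma=\gamma(x)$.

(i) Let $\varphi$ map $G$ conformally onto the unit disc with $\varphi(x)=0$, and put $G'=\{|\varphi|<\vartheta\}$. As $\vartheta\uparrow1$, the function $g_{G'}(x,\cdot)$ increases to $g_G(x,\cdot)$. So we can choose $\vartheta<1$, $M<\infty$ and a closed disc $\Delta\subset G'$ centred at $x$ such that
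$$\tfrac12\int\min\{g_{G'}(z,t),M\}\,d\omega(t)>\gamma-\varepsilon,\qquad z\in\Delta .$$
The integrand is continuous on $\Delta\times[0,1]$. By (D), applied to $v_\pm dF_0$, the counting measure of $\Lambda_\pm$ divided by $\alpha$ converges weakly to $\omega/2$. Hence, for large $\alpha$,
$$\sum_{t\in\Lambda_\pm}g_{G'}(z,t)\ge\alpha(\gamma-\varepsilon),\qquad z\in\Delta .$$

Let $\mathcal H$ be the class of holomorphic functions in $G'$ that are bounded by one and real on the real axis. By (C),
$$\max_\Delta|h|\le s:=e^{-\alpha(\gamma-\varepsilon)}\qquad\text{if }h\in\mathcal H\text{ vanishes on }\Lambda_-\cap G'\text{ or on }\Lambda_+\cap G'.\tag{10}$$
As in the proof of Theorem 2(ii), there are rules $A_\pm$, using only the nodes in $\Lambda_\pm\cap G'$, such that $A_\pm1=1$ and $|h(x)-A_\pm h|\le2s$ on $\mathcal H$.

Put $\delta=\operatorname{dist}(G',\partial G)>0$. For $r\in\mathcal A(G)$, $u\in[0,1]$ and $z\in G'$ we have $|D_ur(z)|\le2/\delta$. When $|z-u|<\delta$, this is Schwarz's lemma in the disc of radius $\delta$ about $z$. Thus $D_ur\in(2/\delta)\mathcal H$, even if $u\notin G$. Now (5) gives
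$$|r(x)-F(Wr)|\le(2+2/\delta)\,s,\qquad F\in\mathcal F_\alpha,$$
which proves (i).

(ii) We construct a polynomial regression function that vanishes on one of the sets $\Lambda_\pm$, and then smooth the first distribution in (9).

*Step 1.* Let $P_\pm$ be the monic polynomial with simple zeros at the points of $\Lambda_\pm$, so that $\Pi=P_-P_+$. By (D), $c=4^{-\alpha+o(\alpha)}$ and $\|P_\pm\|\le2^{-\alpha+o(\alpha)}$. By Markov's inequality, $\|P_\pm'\|\le2^{-\alpha+o(\alpha)}$ as well. The polynomial $D_x\Pi$ is monic of degree $\alpha+1$, and
$$D_x\Pi=P_+D_xP_-+P_-(x)D_xP_+=P_-D_xP_++P_+(x)D_xP_- .$$
Therefore
$$c=(F_+-F_-)(D_x\Pi)=P_-(x)F_+(D_xP_+)-P_+(x)F_-(D_xP_-).$$
It follows that $\max_\pm|P_\pm(x)|\ge2^{-\alpha+o(\alpha)}$. Let $P$ be the polynomial at which this maximum is attained, $n=\alpha/2+O(1)$ its degree, and $F_*$ the corresponding principal representation. For large $\alpha$,
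$$(e^{-\varepsilon}/4)^n\le|P(x)|\le\|P\|\le(e^{\varepsilon}/4)^n.\tag{11}$$

*Step 2.* The compact set $K=\overline G\cup[0,1]$ has interior $G$. Its complement is connected, because a symmetric Jordan domain meets $\mathbb R$ in one interval. Let $U$ be the continuous function on $K$ that is harmonic in $G$ and equals $\log\rho$ on $K\setminus G$. Since $\log\rho(z)=\log4+\int\log|z-t|\,d\omega(t)$, the Poisson–Jensen formula shows that $U-\log\rho$ is the Green potential of $\omega$ in $G$. In particular,
$$U\ge\log\rho\ \text{ on }K,\qquad U(x)=2\gamma .\tag{12}$$

The Walsh–Lebesgue theorem [13, Section 6.3] states that, on a compact set with connected complement, a real continuous function harmonic in the interior is a uniform limit of real parts of polynomials. So there is a polynomial $S$ with $|\operatorname{Re}S-U|\le\varepsilon/2$ on $K$. By symmetry we may take its coefficients real. A Taylor polynomial $Q$ of $e^{-S}$ of sufficiently high degree then satisfies $\big|\log|Q|+U\big|\le\varepsilon$ on $K$. Note that $Q$ does not depend on $\alpha$. Put
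$$h=(4e^{-2\varepsilon})^n\,P\,Q^n .$$
The Bernstein–Walsh inequality $|P(z)|\le\|P\|\rho(z)^n$, together with (11) and (12), gives
$$h\in\mathcal A(G),\qquad h=0\ \text{ on }\operatorname{supp}F_*,\qquad\deg h=O(\alpha),\qquad|h(x)|\ge e^{-n(2\gamma+4\varepsilon)}.\tag{13}$$

*Step 3.* Let $N=\alpha+\deg h$. Define $Z\in\mathcal P_N$ by requiring $F_0(Zq)=F_*(q)$ for all $q\in\mathcal P_N$. Taking $q=Z$ and using (D), we get $\|Z\|_{L_2(F_0)}\le M_N$, and so $\|Z\|\le M_N^2$. By Markov's inequality, $\|Z-1\|_{C^\nu}\le e^{o(\alpha)}$. Put
$$\lambda=e^{-\varepsilon\alpha},\qquad dF=\big(1+\lambda(Z-1)\big)\,dF_0 .$$
For $j\le\alpha$ we have
$$F(t^j)=F_0(t^j),\qquad F(t^jh)=(1-\lambda)F_0(t^jh).$$
Hence $F\in\mathcal S_\alpha$ for large $\alpha$, and the pairs
$$(F,\ h)\qquad\text{and}\qquad(F_0,\ (1-\lambda)h)\tag{14}$$
produce the same data. By (A) and (13),
$$e_\alpha(x;\mathcal S_\alpha)\ge\tfrac12\lambda|h(x)|\ge e^{-\alpha(\gamma+3\varepsilon)+O(1)} .$$
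Since $\varepsilon$ is arbitrary, (ii) follows. □

#### 2.2.2. Model 3: $X\in\mathbb R_+$

Let $F_0$ be a distribution on $\mathbb R_+=[0,\infty)$ with finite moments and infinite support. In this subsection $\mathcal F_\alpha$ consists of the distributions on $\mathbb R_+$ with the same moments up to order $\alpha$. Let $G$ be a symmetric domain of the Riemann sphere that is conformally equivalent to a disc and contains $[0,\infty]$. Put
$$\theta=e^{-g_G(0,\infty)}<1,\qquad e_\alpha^*=\sup_{x\ge0}e_\alpha(x;\mathcal F_\alpha).$$
The distribution $F_0$ is not assumed to be M-determinate.

**Theorem 4.** *(i) $e_\alpha^*\le C\,\theta^{\alpha/2}$ for all $\alpha\ge1$, where $C$ depends only on $G$.*

*(ii) If $F_0$ has an a.e. positive density on $\mathbb R_+$, then $e^*_\alpha=\theta^{\alpha/2+o(\alpha)}$.*

**Proof.** (i) Let $\tilde F$ be the image of $(1+t)^\alpha dF(t)/E(1+X)^\alpha$ under the map $u=t/(1+t)$, and put $\tilde r(u)=r(t)$. For $k=0,1$ and $j\le\alpha$,
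$$\tilde F(u^j\tilde r^{\,k})=\frac{E\big[Y^kX^j(1+X)^{\alpha-j}\big]}{E(1+X)^\alpha}.$$
So the data of $(\tilde F,\tilde r)$ are computable from those of $(F,r)$. We apply Corollary 1 in the image of $G$. Its constant does not depend on the distribution, so the dependence of $\tilde F$ on $\alpha$ is harmless.

The Riemann map $\varphi$ of $G$ with $\varphi(0)=0$ and $\varphi'(0)>0$ takes $[0,\infty]$ onto $[0,\theta]$. Therefore $e^{-g_G(x,t)}\le\theta$ for all $x,t\in[0,\infty]$. The Green function is conformally invariant, and each node set has at least $(\alpha+1)/2$ points. This proves (i).

(ii) Let $n=\lceil(\alpha+1)/2\rceil$, and let $F_*\in\mathcal F_\alpha$ be the Gauss quadrature of $F_0$, with nodes $t_1,\dots,t_n$. We first show that any fixed interval $[0,a]$ contains only $o(n)$ nodes.

Suppose it contains $l\ge1$ of them. Let $S$ be the monic polynomial whose zeros are the remaining nodes, and let $Q(t)=T_{l-1}(t/a)$. The polynomial $(t-a)Q^2S^2$ has degree $2n-1$ and is nonpositive at every node. So its $F_0$-integral is nonpositive. Take $L\ge2$ and $I=[La,2La]$. On $I$ we have $t-a\ge a$ and $Q\ge L^{l-1}$. Hence
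$$L^{2(l-1)}\int_IS^2dF_0\le\max_{[0,a]}S^2\le36^n\max_IS^2\le36^ne^{o(n)}\int_IS^2dF_0 .$$
The second inequality is the Bernstein–Walsh inequality for $I$, since $3+\sqrt8<6$, and the third is (D). Thus $\limsup l/n\le\log6/\log L$ for every $L$, as claimed.

For $\varepsilon>0$ the function $\bar g(t)=\varepsilon^{-1}\int_0^\varepsilon g_G(x,t)\,dx$ is continuous on $[0,\infty]$. So $n^{-1}\sum_i\bar g(t_i)\to\bar g(\infty)$. Let $B\in\mathcal A(G)$ be the Blaschke product with zeros $t_i$. Averaging $\log|B|$ over $[0,\varepsilon]$ shows that $|B(x)|\ge e^{-n\bar g(\infty)+o(n)}$ at some point $x\in[0,\varepsilon]$.

The pairs $(\frac12(F_0+F_*),B)$ and $(F_0,B/2)$ produce the same data, so $e_\alpha^*\ge|B(x)|/4$. Finally, $\bar g(\infty)\to g_G(0,\infty)$ as $\varepsilon\to0$. □

**Example 1.** The regression function $r(t)=(2t^2+8)/(t^2+2)$ of [1, Example 3] is bounded outside a thin neighbourhood of the left half of the circle $|z|=\sqrt2$. By Theorem 4(i), it can be recovered from the power moments at a geometric rate, uniformly on $\mathbb R_+$. This remains true when $X$ is lognormal, and hence M-indeterminate.

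Analyticity on $(0,\infty)$ alone would not suffice. For the standard lognormal law, Stieltjes' classical function $r(t)=\sin(2\pi\log t)$ has $m(1,j)=0$ for all $j$.

**Remark 2.** On the half line, [1] uses the transformed moments $E(Y^kb^{-jX})$ with $b>1$. Let $F_0$ have an a.e. positive density on $\mathbb R_+$, and let $G$ be admissible with closure in the strip $|\operatorname{Im}z|<\pi/\log b$. Suppose $r$ is holomorphic in $G$ and bounded by one on $G\cup\mathbb R_+$. Theorem 3, applied to $b^{-X}$, shows that the optimal exponent at $x\in G\cap\mathbb R_+$ is
$$\frac{\log b}{2\pi}\int_0^\infty\frac{g_G(x,t)}{\sqrt{b^t-1}}\,dt .$$
Within this range of $b$, the best exponent and the choice of $b$ do not depend on $F_0$.

### 2.3. A comparison of the rates

By (12), $2\gamma(x)$ is the mean of $\log\rho$ over $\partial G$ with respect to harmonic measure at $x$. For least squares, the mean is replaced by the minimum.

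Indeed, when $F_0=\omega$, the approximant (2) is a partial sum of the Chebyshev series. For $z_0\notin\overline G$, the real and imaginary parts of $1/(z_0-t)$ on $[0,1]$ extend to multiples of members of $\mathcal A(G)$. The $j$th Chebyshev coefficient of $1/(z_0-t)$ has modulus $\mathrm{const}\cdot\rho(z_0)^{-j}$, and $T_j(x)$ does not tend to zero. So the worst-case exponent of (2) is at most
$$\gamma_{LS}=\tfrac12\min_{\partial G}\log\rho .$$
When $\gamma_{LS}>0$, this value is attained by Bernstein's theorem. We have $\gamma(x)>\gamma_{LS}$ unless $\rho$ is constant on $\partial G$.

**Table 1.** Values of $\limsup(\text{worst-case error})^{1/\alpha}$ for $F_0=\omega$ and $x=\frac12$.

| Domain $G$ | Optimal, $F$ known | Optimal, $F$ unknown | Least squares (2) |
|---|---|---|---|
| Ellipse $\mathcal E_R$ | $R^{-1}$ | $R^{-1/2}$ | $R^{-1/2}$ |
| Disc with diameter $[0,1]$ | $3^{-1/2}$ | $2^{-1/2}$ | $1$ |

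**Example 2.** Let us verify the optimal rates in Table 1. For the ellipse, $\Omega=\{|\zeta|<R\}$ and $U=\log R$.

For the disc, $g_G(\frac12,t)=-\log|2t-1|$, and its $\omega$-integral is $\log2$. Here $\Omega$ is the union of the discs $|\zeta\pm i|<\sqrt2$. The map $(1+\zeta)/(1-\zeta)$ takes it onto the sector $|\arg|<3\pi/4$, sending $0$ to $1$ and $i$ to $i$. Hence $|\chi(i)|=\tan(\pi/6)=3^{-1/2}$. By Theorems 1 and 3, the two optimal rates for the disc are the same for every beta distribution, including $U(0,1)$.

**Example 3.** The ratio $\gamma_0/\gamma$ is unbounded. Let $F_0=\omega$, $x=\frac12$, and for small $\delta>0$ put
$$G=\big\{z:\ |z-\tfrac12|<1,\ |\operatorname{Im}z|<\delta+|\operatorname{Re}z-\tfrac12|\big\}.$$
This domain lies in the plane slit along $\{\frac12+iy:|y|\ge\delta\}$. Comparing Green functions gives $g_G(\frac12,t)\le\operatorname{arsinh}(\delta/|t-\frac12|)$. Thus $\gamma=O(\delta\log(1/\delta))$.

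On the other hand, $J$ is conformal at $i$, with $J'(i)=\frac12$. Let $\zeta_\delta=i(1+2\delta+O(\delta^2))$ be the preimage of $\frac12+i\delta$. Near $i$, the complement of $\Omega$ is the preimage of a wedge of opening $\pi/2$. So there is a fixed $a\in(0,1)$ such that, for small $\delta$, $\Omega$ contains the downward sector with vertex $\zeta_\delta$, radius $2a$ and opening $4\pi/3$.

The Green function of this sector at the points $i$ and $\zeta_\delta-ia$ is of order $\delta^{3/4}$. Harnack's inequality for $g_\Omega(i,\cdot)$ in the unit disc then gives $\gamma_0\ge C^{-1}\delta^{3/4}$. Therefore $\gamma_0/\gamma\to\infty$ as $\delta\to0$.

By Theorem 3(ii), no finite smoothness of $dF/dF_0$ removes this loss. A fixed analytic bound does help, and for ellipses the gain can be found exactly.

**Theorem 5.** *Let $1<R_2\le R_1$. Suppose that $r\in\mathcal A(\mathcal E_{R_1})$ and that $F$ is an unknown distribution of the form $dF=w\,d\omega$ with $2(w-1)\in\mathcal A(\mathcal E_{R_2})$. Then the minimax $L_2(\omega)$-error of recovering $r$ from $m_0$ and $m_1$ lies between two positive multiples of $(R_1R_2)^{-\alpha/2}$. The constants depend only on $R_1$ and $R_2$.*

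**Proof.** Put $N=\alpha+1$, $l=[\frac N2(1-\log R_2/\log R_1)]$ and $n=N-l$. Both $R_1^{-n}$ and $R_1^{-l}R_2^{-N}$ are of order $(R_1R_2)^{-\alpha/2}$.

For the lower bound let $a=\frac12R_1^{-l-2}$ and $\lambda=\frac12R_2^{-N}$, and take
$$w=1+\lambda T_N,\quad r=aT_l;\qquad\tilde w=1,\quad\tilde r=aT_l+\tfrac12a\lambda T_n .$$
Both pairs belong to the model, because $|T_j|\le R^j$ on $\mathcal E_R$ and $R_1^{n-l}\le R_1^2R_2^N$. They produce the same data, because $rw-\tilde r\tilde w=\frac12a\lambda T_{N+l}$. The norm of $r-\tilde r$ is of order $R_1^{-l}R_2^{-N}$.

For the upper bound, use any pair of the model that reproduces the data. It suffices to bound $h=r-\tilde r$ for two pairs $(w,r)$ and $(\tilde w,\tilde r)$ with equal data. Both $w-\tilde w$ and $hw+\tilde r(w-\tilde w)$ are orthogonal to $\mathcal P_\alpha$ in $L_2(\omega)$. Let $Q\in\mathcal P_{n-1}$ and $S\in\mathcal P_l$ be the Chebyshev partial sums of $h$ and $\tilde r$. Bernstein's estimate for Chebyshev coefficients gives
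$$\|h-Q\|\le CR_1^{-n},\qquad\|\tilde r-S\|\le CR_1^{-l},\qquad\|w-\tilde w\|\le CR_2^{-N}.$$
Since $Q$ and $QS$ lie in $\mathcal P_\alpha$ and $w\ge\frac12$,
$$\tfrac12\int Q^2d\omega\le\int Q^2w\,d\omega=-\int Q(h-Q)w\,d\omega-\int Q(\tilde r-S)(w-\tilde w)\,d\omega .$$
So the $L_2(\omega)$-norms of $Q$ and $h$ are $O(R_1^{-n}+R_1^{-l}R_2^{-N})$. □

## 3. Recovering the derivatives and the conditional variance

We return to Model 2 and allow higher powers of the response. Let $\mathcal F$ be either $\mathcal F_\alpha$ or $\mathcal S_\alpha$. Consider the joint distributions with $|Y|\le1$ and $F\in\mathcal F$, together with versions $r,r_2\in\mathcal A(G)$ of $E(Y|X=\cdot)$ and $E(Y^2|X=\cdot)$. Then $\sigma^2=r_2-r^2$.

**Theorem 6.** *Under the assumptions of Theorem 3, the minimax error in this model equals $e^{-\alpha\gamma(x)+o(\alpha)}$ for*

*(i) the derivative $r^{(l)}(x)$ of any fixed order $l\ge0$;*

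*(ii) the conditional variance $\sigma^2(x)$.*

*The upper bounds use only $m(k,j)$ with $k\le2$ and $j\le\alpha$. The lower bounds hold even if $m(k,j)$ is given for all $k\ge0$ and $j\le\alpha$.*

**Proof.** (i) By Cauchy's inequality, the functions in (10) satisfy $|h^{(l)}(x)|\le Cs$, with $C$ independent of $\alpha$. The proof of Theorem 3(i) now applies to $\ell(h)=h^{(l)}(x)$, with the rules normalized by $A_\pm1=\ell(1)$.

For the lower bound, replace the polynomial $h$ of (13) by
$$h_l(z)=h(z)\big((z-x)/\operatorname{diam}K\big)^l .$$
It has the first three properties in (13), and $h_l^{(l)}(x)$ is a fixed nonzero multiple of $h(x)$. Step 3 gives two pairs (14) with $h_l$ in place of $h$. In each of them let $Y=\pm1$ with conditional probabilities $(1\pm r(X))/2$. Then $r_2=1$, and $m(k,j)$ equals $m(0,j)$ for even $k$ and $m(1,j)$ for odd $k$. So the data coincide for all $k$, while the derivatives differ by $\lambda|h_l^{(l)}(x)|$.

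(ii) Approximate $r(x)$ by $E[YW(X)]$, truncated to $[-1,1]$, and $r_2(x)$ by $E[Y^2W(X)]$. The resulting error in $\sigma^2(x)$ is at most three times the bound obtained in Theorem 3(i).

For the lower bound, let $Y$ take the values $-1,0,1$ with $P(Y=1|X)=P(Y=-1|X)=r_2(X)/2$. Then $r=0$ and $\sigma^2=r_2$. With $F$, $h$ and $\lambda$ as in (14), take $r_2=(1+h)/2$ under $F$ and $r_2=(1+(1-\lambda)h)/2$ under $F_0$. The moments with odd $k$ vanish, and those with even $k$ coincide by (14). The two variances at $x$ differ by $\lambda|h(x)|/2$, and (13) completes the proof. □

## 4. Conclusion

For regression functions bounded and analytic near $[0,1]$, and an unknown distribution with infinite support, the product moments up to order $\alpha$ are worth about $\alpha/2$ function values at quadrature nodes. The identity (5) turns optimal rules on the two node sets into one approximant that is optimal, up to a constant, over all distributions compatible with the data.

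For almost everywhere positive densities on $[0,1]$ and $r\in\mathcal A(G)$ with $G$ admissible, the algebraic rates of [1] can be improved to $e^{-\alpha\gamma(x)+o(\alpha)}$, and no method has a larger exponent. On the half line, M-determinacy is not needed when $r$ is analytic near $[0,\infty]$.

All the results concern exact moments and a scalar predictor. The effect of sampling and rounding errors on the approximant (4) has not been studied here.
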